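# Can Symmetric Recurrent Networks Compute Without a Clock?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves that a finite analog Hopfield network with symmetric weights and parallel updates is not Turing universal. This settles a question left open by Šíma, Orponen and Antti-Poika, who obtained universality by attaching an external clock. Specifically, we show that the gating states along every trajectory eventually repeat with period two, so halting is decidable for rational networks. The result covers saturated-linear, ReLU and sparsemax activations, indefinite weights, and unbounded trajectories. For bounded activations, a fixed rational network accepts in linear time or never, and its language lies in NC. We also rule out universality in continuous time for bounded coordinatewise activations, even with real weights: the programs of a fixed network form a class of finite VC dimension.

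## 1 Introduction

A single recurrent network with rational weights and finitely many saturated-linear neurons can simulate a universal Turing machine [1]. Associative memories and other energy-based networks have symmetric weights. Under parallel updates, symmetry forces the state to converge to a fixed point or a cycle of length two [6, 7].

Convergence alone does not limit computation, because an analog state has unlimited precision. Šíma, Orponen and Antti-Poika [2] proved that symmetric networks are universal when an external clock drives them. Without the clock, a simulation would have to use ever finer differences between states approaching their limit. Whether this is possible was left open [2, 3]. In continuous time, the known simulations by symmetric networks use more neurons as the space bound grows [4], which leaves the same question open for a fixed network.

This paper answers both questions in the negative, with the following three conclusions.

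(1) Under parallel updates, the gating states of every trajectory eventually have period two. On bounded trajectories, the number of exceptions is bounded independently of the initial state. An analogous bound holds in continuous time.

(2) Halting is decidable for rational networks with parallel updates, even when the network is part of the input.

(3) A fixed saturated-linear network falls far short of universality. Under the standard encoding of words as initial states, it cannot recognize parity, either with rational weights and parallel updates or with real weights in continuous time.

The main technical contribution is an exact reduction of dimension. Near its limit, or near infinity, the network performs a nonlinear power iteration. Symmetry splits off the eigenvector that this iteration approaches, even when that vector lies on several gating boundaries. What remains is a smaller system of the same kind.

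## 2 Related work

The closest results are the simulations in [2, 4], surveyed in [3]. To our knowledge, no earlier upper bound separated fixed analog symmetric networks from general recurrent networks. Related work shows that online gradient descent can encode polynomial-space computations [15].

Energy functions for analog networks are due to Hopfield [5] and to Marcus and Westervelt [6], among others. Koiran [7] studied convergence in discrete time, and Forti and Tesi [8] applied Łojasiewicz inequalities to piecewise-linear networks. We use these energies and the Łojasiewicz method for bounding trajectory length. Bounding the length of the curve of *directions* is an idea from the proof of Thom's gradient conjecture [9].

In convex optimization, active sets are identified in finite time under a nondegeneracy condition [10]. Without that condition, Fadili, Malick and Peyré [11] confine them between two extremes. Sussmann [12] and Shen [13] bound the number of switches of piecewise systems on bounded time intervals. Cheng et al. [14] solve multi-step attacks on ReLU networks by eigendecomposition, assuming that the gates stay fixed. We use the same kind of closed form between switches.

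Our setting requires control of the gates over infinite time, with neither convexity of the energy nor nondegeneracy.

## 3 Explaining the dynamics and the limits of symmetric networks

We study the parallel network

$$x_{t+1}=\sigma(Wx_t+b),\qquad x_t\in\mathbb R^n,\tag{1}$$

and the continuous-time network

$$\dot x=-x+\sigma(Wx+b).\tag{2}$$

Call a map $F:\mathbb R^n\to\mathbb R^n$ *admissible* if it is the gradient of a convex $C^1$ function and is affine on each of finitely many closed, full-dimensional polyhedra covering $\mathbb R^n$. These polyhedra are its *pieces*.

**Assumption 1.** The matrix $W$ is symmetric and $\sigma$ is admissible. In (2), $\sigma$ acts coordinatewise.

This assumption holds throughout. Every continuous, nondecreasing, piecewise-linear activation with finitely many breakpoints is admissible. Examples are ReLU and the function $\operatorname{sat}(u)=\min\{1,\max\{0,u\}\}$ used in [1–4]. Euclidean projections onto polyhedra are also admissible, so (1) includes the retrieval dynamics of sparse Hopfield networks [20].

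An *accepting set* $\mathcal A\subseteq\mathbb R^n$ is a finite Boolean combination of affine inequalities. An initial state is *accepted* if its trajectory meets $\mathcal A$. A network is *rational* if $W$, $b$, $\sigma$ and $\mathcal A$ are described by rational numbers.

### 3.1 Analysis of gating states

A vector sequence $(y_t)$ has *at most $K$ phases* if its index set splits into at most $K$ intervals, on each of which

$$y_t=c_0+t\,c_1+\sum_{j=2}^{K}\lambda_j^t\,c_j,\qquad\lambda_j>0.\tag{3}$$

**Theorem 1 (Dynamics of parallel networks; proven in Appendix A).**

*(a) For every trajectory of (1), the sequences $(x_{2t})$ and $(x_{2t+1})$ have finitely many phases.*

*(b) For every $R$ there is $K=K(W,b,\sigma,R)$ such that they have at most $K$ phases whenever $\sup_t|x_t|\le R$.*

**Theorem 2 (Dynamics of continuous-time networks; proven in Appendix B).** *For every $R$ there is $K=K(W,b,\sigma,R)$ with the following property. For every solution of (2) with $\sup_t|x(t)|\le R$, the half-line $[0,\infty)$ splits into at most $K$ intervals, on each of which $Wx(t)+b$ stays in one piece of $\sigma$.*

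Fix finitely many affine functions of $x$ whose signs in $\{-,0,+\}$ determine both a piece containing $Wx+b$ and whether $x\in\mathcal A$. Their sign vector is the *gating state* of $x$. A trajectory of (1) *switches* at time $t$ if $x_t$ and $x_{t+2}$ have different gating states. By Rolle's theorem, a scalar function of the form (3) vanishes identically or has at most $K$ real zeros. This gives two conclusions.

**(C. 1)** Every trajectory of (1) switches finitely often.

**(C. 2)** If $\sigma$ is bounded, the number of switches is bounded uniformly over $x_0\in[0,1]^n$.

• *Necessity of the hypotheses.* The neuron $x_{t+1}=\operatorname{sat}(1-x_t)$ shows that period two occurs. Without symmetry, two neurons can perform an irrational rotation about $(\frac12,\frac12)$. Without monotonicity, one neuron can iterate the tent map. Both of the last two systems have trajectories that switch forever.

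### 3.2 Explaining the limits on computation

**Theorem 3 (Halting; proven in Appendix C).**

*(a) There is an algorithm that, given a rational network (1) and a rational initial state, decides whether that state is accepted.*

*(b) Fix a rational network (1) with bounded $\sigma$. A rational state in $[0,1]^n$ with $N$ bits is accepted within $O(N)$ steps or never. The set of accepted rational states in $[0,1]^n$ belongs to NC.*

The next result allows real weights and arbitrary encodings. Split the initial state into a program $p\in[0,1]^{n_1}$ and an input $z\in[0,1]^{n-n_1}$. Let $\mathcal C_\tau$ be the class, indexed by $p$, of sets

$$\{z:(p,z)\text{ is accepted by time }\tau\}.$$

**Theorem 4 (Capacity; proven in Appendix D).** *Fix a network with real weights and bounded $\sigma$. For (1), $\operatorname{VCdim}(\mathcal C_\tau)=O(\log\tau)$. For (2), $\operatorname{VCdim}(\mathcal C_\tau)$ is bounded uniformly over $\tau\in[0,\infty]$.*

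The standard encoding [1] loads $w\in\{0,1\}^N$ into one neuron as $\sum_i(2w_i+1)4^{-i}$. The other neurons start at fixed rational values in $[0,1]$.

**Corollary 1 (Parity; proven in Appendix D).** *Let $\sigma$ be bounded. Under this encoding, a network (1) that accepts exactly the words with an odd number of ones needs worst-case time $2^{\Omega(N)}$. No rational network (1), and no network (2), accepts this language.*

**(C. 3)** Rational symmetric networks with parallel updates are not Turing universal. By Theorem 3(a), no computable translation into networks and initial states preserves halting. Feeding a finite input word one symbol at a time does not help, since the network is autonomous afterwards.

**(C. 4)** A universal device can run every finite lookup table. By Theorem 4, a fixed network (2) with bounded activation cannot, however programs and inputs are encoded in their respective neurons. A fixed network (1) with bounded activation needs time exponential in the size of the table.

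## 4 A unified view of previous findings on symmetric networks

• The simulation in [2] uses an external clock, and Theorem 1(b) quantifies its role. Suppose a clock moves the bias among finitely many values and does so $J$ times. Applying the theorem between ticks shows that a saturated-linear network switches $O(J+1)$ times.

• The simulation in [4] uses networks that grow with the space bound. Theorem 4 shows that one fixed network, with its program stored at higher precision, cannot replace this family.

• Convergence to a cycle of length at most two [6, 7] follows from (3), since a bounded final phase has no growing terms. Theorem 1 also describes all the smaller terms, which is where a hidden computation would have had to take place.

## 5 Conclusion and discussion

Symmetric networks exhaust their nonlinear behavior after finitely many switches, and this rules out universality for both standard dynamics. Our constants depend on the weights, and we do not know whether a bound in terms of the architecture alone exists. In continuous time we treat bounded trajectories, and we prove a capacity bound rather than decidability. Smooth activations and other update schedules are not covered.

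## A Proof of Theorem 1

Positive constants $c,C$ may change from line to line. Except in Step 3 of Section A.4, they depend only on the fixed system and on $R$. We write $\hat x=x/|x|$, and "homogeneous" means positively homogeneous of degree one.

For a finite set $\Lambda\subset\mathbb R$, put

$$h(e)=\min\{1,\operatorname{dist}(e,\Lambda)\},\qquad\Gamma(e)=\int_0^e h^{-1/2}.$$

The function $\Gamma$ is increasing, and $|\Gamma(e')-\Gamma(e)|\le C|e'-e|^{1/2}+|e'-e|$.

**Lemma 1.**

*(a) If $e'-e\ge c\theta^2$ and $h(e')\le C\theta^2$, then $\theta\le C'(\Gamma(e')-\Gamma(e))$. Likewise, if $e(t)$ is locally Lipschitz, and $\dot e\ge c\theta^2$ and $h(e)\le C\theta^2$ almost everywhere, then $\int\theta\,dt$ is at most $C'$ times the increase of $\Gamma(e)$.*

*(b) If $q$ is a polynomial of degree at most two whose critical values lie in $\Lambda$, then*
$$h(q(x))\le C|\nabla q(x)|^2,\qquad|q(x)|\le C\big(1+|x|+|\nabla q(x)|^2\big).$$

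*(c) If $H$ is symmetric with spectrum in $\Lambda$ and $\rho=w^\top Hw/|w|^2$, then $h(\rho)\le C|Hw-sw|^2/|w|^2$ for all real $s$.*

*Proof.* (a) On $[e,e']$ we have $h\le h(e')+e'-e\le C(e'-e)$. Hence $\Gamma(e')-\Gamma(e)\ge c\sqrt{e'-e}\ge c\theta$. In continuous time, $\dot e=0$ and thus $\theta=0$ almost everywhere on $\{e\in\Lambda\}$. Elsewhere $\theta\le C\dot e\,h(e)^{-1/2}$, and we integrate.

(b) A fixed symmetric matrix $Q$ satisfies $|x^\top Qx|\le C|Qx|^2$. This gives the second bound. If $q$ has a critical point, translating it to the origin gives the first. Otherwise the affine map $\nabla q$ is bounded away from zero.

(c) The residual is smallest at $s=\rho$. If $\rho$ lies between consecutive points $\lambda_-<\lambda_+$ of $\Lambda$, then $(H-\lambda_-)(H-\lambda_+)\succeq0$ gives Temple's inequality
$$|Hw-\rho w|^2\ge(\rho-\lambda_-)(\lambda_+-\rho)|w|^2\ge c\,h(\rho)|w|^2.\qquad\square$$

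Write $\sigma=\nabla\phi$. Two steps of (1) are given by $T=F_1\circ F_0$, where $F_1=\sigma$ and
$$F_0(x)=W\sigma(Wx+b)+b=\nabla\big[\phi(Wx+b)+b^\top x\big].$$
Both maps are admissible. It therefore suffices to prove Theorem 1 for orbits of $T=F_1F_0$, where $F_0=\nabla\phi_0$ and $F_1=\nabla\phi_1$ are arbitrary admissible maps. For the rest of this appendix, $x_{t+1}=Tx_t$.

On each piece, an admissible map has the form $F(z)=Az+a$ with $A$ symmetric and positive semidefinite. It is Lipschitz, so its potential satisfies [19, Theorem 2.1.5]
$$\phi(z')-\phi(z)-\langle Fz,z'-z\rangle\ge c|Fz'-Fz|^2.\tag{4}$$

Given $x$, we write $z_0=x$ and $z_{k+1}=F_kz_k$, with the indices of $F$ and $\phi$ taken modulo two.

### A.1 The energy

Define
$$E(x)=\phi_0(x)+\phi_1(F_0x)-\langle x,F_0x\rangle,\qquad d(x)=|Tx-x|.$$

**Lemma 2.** *For every $x$, and along every orbit,*
$$E(Tx)-E(x)\ge c\,d(Tx)^2,\tag{5}$$
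$$E(Tx)\ge(1+c)E(x)-C(1+|x|),\tag{6}$$
$$\sum_{t=i+1}^{j}d(x_t)\le C\big(1+E(x_j)-E(x_i)\big).\tag{7}$$

*Proof.* Put $E_k=\phi_k(z_k)+\phi_{k+1}(z_{k+1})-\langle z_k,z_{k+1}\rangle$. By (4),
$$E_{k+1}-E_k=\phi_k(z_{k+2})-\phi_k(z_k)-\langle z_{k+1},z_{k+2}-z_k\rangle\ge c|z_{k+3}-z_{k+1}|^2.$$
Adding the cases $k=0,1$ gives (5).

Choose pieces containing $x$ and $F_0x$, and substitute their quadratic potentials into the definition of $E$. This yields one of finitely many quadratics $q$, with $q(x)=E(x)$ and $\nabla q(x)=A_0(Tx-x)$. Here $A_0$ is the matrix of the first piece. Let $\Lambda$ contain the critical values of all these quadratics. Lemma 1(b) gives
$$h(E(x))\le Cd(x)^2,\qquad|E(x)|\le C\big(1+|x|+d(x)^2\big).$$

The first bound, (5) and Lemma 1(a) give (7). The second bound at $Tx$ and (5) give $E(Tx)-E(x)\ge cE(Tx)-C(1+|Tx|)$. Since $E(Tx)\ge E(x)$ and $|Tx|\le C(1+|x|)$, this proves (6). $\square$

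### A.2 The directions

For admissible $F$, the function $r\mapsto F(rz)/r$ has derivative $-a/r^2$ on each piece. Thus
$$F^\infty z=\lim_{r\to\infty}F(rz)/r$$
exists, and $|F-F^\infty|\le C$. The map $F^\infty$ equals $Az$ on the recession cone of a piece with matrix $A$, and these cones cover $\mathbb R^n$. It is the gradient of the convex function $\lim_r\phi(rz)/r^2$. Hence it is homogeneous and admissible. Put $T^\infty=F_1^\infty F_0^\infty$, so that $|T-T^\infty|\le C$.

For a homogeneous admissible map, all offsets $a$ vanish. Normalizing $\phi(0)=0$, we obtain
$$c|Fz|^2\le\langle z,Fz\rangle=2\phi(z)\le C|Fz|^2.\tag{8}$$

**Lemma 3.**

*(a) Suppose $F_0,F_1$ are homogeneous. Then $X=T(\mathbb R^n)$ is a closed cone, $T$ has no zero on $X\setminus\{0\}$, and every orbit with $x_1\ne0$ satisfies $\sum_{t\ge1}|\hat x_{t+1}-\hat x_t|\le C$.*

*(b) For general $F_0,F_1$, suppose $|x_t|$ grows at least geometrically. Then $\hat x_t$ converges to a vector $v$ with $T^\infty v=\lambda v$ and $\lambda>0$.*

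*Proof.* (a) Put $m_k=\langle z_k,z_{k+1}\rangle\ge0$. Applying (4) at $sz_k$ and $z_{k+2}$ gives, for $s\ge0$,
$$m_{k+2}-2sm_{k+1}+s^2m_k\ge c|z_{k+3}-sz_{k+1}|^2.\tag{9}$$
In particular, $m_{k+1}^2\le m_km_{k+2}$. If $z_2\ne0$, then $m_1>0$ by (8), so every $m_k$ is positive. Thus neither $F_0$ nor $T$ vanishes on $X\setminus\{0\}$. The cone $X$ is closed because it is a finite union of polyhedra. By compactness, $|x|$, $|F_0x|$ and $|Tx|$ are comparable on $X$.

For $x\in X\setminus\{0\}$, define
$$\rho_k=m_{k+1}/m_k,\qquad\rho(x)=\rho_0,\qquad\theta(x)=|\widehat{Tx}-\hat x|.$$
Both $\rho$ and $\theta$ are Lipschitz functions of $\hat x$. Using $\rho_1\ge\rho_0$, and then (9) with $k=1$ and $s=\rho_1$, we get
$$\rho(Tx)-\rho(x)\ge\rho_2-\rho_1\ge c\,\frac{|z_4-\rho_1z_2|^2}{m_2}\ge c\,\theta(Tx)^2.$$

Next write $z_1=A_0x$ and $z_2=A_1z_1$. Set $w=A_0^{1/2}x$ and $H=A_0^{1/2}A_1A_0^{1/2}$. Then
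$$|w|^2=m_0,\qquad w^\top Hw=m_1,\qquad Hw=A_0^{1/2}Tx.$$
Let $\Lambda$ contain the spectra of the finitely many possible $H$. Lemma 1(c) with $s=|Tx|/|x|$ gives $h(\rho(x))\le C\theta(x)^2$. By Lemma 1(a), the function $V=\Gamma\circ\rho$ satisfies
$$V(Tx)-V(x)\ge c\,\theta(Tx).\tag{10}$$
Since $V$ is bounded, summing proves (a).

(b) Define $X,\theta,V$ for $T^\infty$, and put $p_t=T^\infty x_{t-1}\in X$. Then $|p_t-x_t|\le C$ and $|T^\infty p_t-p_{t+1}|\le C$. The function $V$ is $\frac12$-Hölder in the direction, so for large $t$, (10) gives
$$c\,\theta(p_{t+1})\le V(p_{t+1})-V(p_t)+C|x_{t+1}|^{-1/2}.$$
Hence $\sum\theta(p_t)<\infty$. Also $|\hat p_{t+1}-\hat p_t|\le\theta(p_t)+C/|x_{t+1}|$. The directions therefore converge to some $v\in X$ with $\theta(v)=0$. $\square$

### A.3 Removing an eigenvector

Put $\nu(x)=\langle x,F_0^\infty x\rangle^{1/2}$. By (8), $\nu(v)>0$ whenever $T^\infty v\ne0$.

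**Lemma 4.** *Let $T^\infty v=\lambda v$ with $\lambda>0$ and $\nu(v)=1$. There are linear coordinates $x=sv+Py$, an admissible pair on $\mathbb R^{n-1}$ with composition $T'$ and energy $E'$, and numbers $\ell\in\mathbb R$, $\delta>0$ such that, on $U_\delta=\{1+|y|<\delta s\}$,*
$$T(s,y)=(\lambda s+\ell,\ T'y),\qquad\nu(s,y)^2=s^2+O(|y|^2).$$
*If $\lambda=1$, then $E(s,y)=\ell s+E'(y)+\mathrm{const}$ there. If the original pair is homogeneous, so is the new pair, $\ell=0$, and the formula for $T$ holds on the cone $\{|y|<\delta s\}$.*

*Proof.* Let $w=F_0^\infty v$, so $\langle v,w\rangle=1$. Let the columns of $P$ be a basis of $w^\perp$, and put $G=[v,P]$. Replace the pair by
$$G^\top F_0G,\qquad G^{-1}F_1G^{-\top}.$$
These maps are admissible, and their $T$, $E$ and $\nu$ are the original ones expressed in the coordinates $(s,y)$. Since $G^\top w=e_1$, we now have $F_0^\infty e_1=e_1$ and $F_1^\infty e_1=\lambda e_1$.

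Consider either map $F=\nabla\phi$, with $F^\infty e_1=\mu e_1$. A piece that meets $U_\delta$ for arbitrarily small $\delta$ has $e_1$ in its recession cone. So for small $\delta$, only such pieces meet $U_\delta$. Their matrices satisfy $Ae_1=\mu e_1$, and symmetry makes them block diagonal. As $U_\delta$ is convex and $F$ is continuous, integration gives
$$\phi(s,y)=\tfrac\mu2s^2+\beta s+\psi(y)\qquad\text{on }U_\delta.$$
Every bounded set of values of $y$ lies in one slice of $U_\delta$. Hence $\psi$ is defined, convex and $C^1$ on $\mathbb R^{n-1}$. Its gradient is affine on the projections of those pieces, so it is admissible.

After shrinking $\delta$, the map $F_0$ sends $U_\delta$ into the region where this formula for $F_1$ holds. Composition gives the formula for $T$, with $\ell=\lambda\beta_0+\beta_1$. Substitution gives the formulas for $\nu$ and $E$. In the homogeneous case all offsets vanish, and scaling extends the identity to the cone. $\square$

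### A.4 Proof of Theorem 1

We use the following covering argument. Suppose a compact set has a fixed finite open cover, and a sequence or curve in it has length at most $C$. By the Lebesgue number lemma, its time set splits into boundedly many intervals, each mapped into one member of the cover.

**Step 1: homogeneous pairs.** We show by induction on $n$ that all orbits have a uniformly bounded number of phases. The cases $n=0$ and $x_1=0$ are trivial.

Cover the unit vectors of $X$ as follows. If $\widehat{Tv}\ne v$, choose a neighborhood of $v$ that the direction leaves in one step. Otherwise choose the cone of Lemma 4. Take a finite subcover.

By Lemma 3(a), the times $t\ge1$ split into boundedly many intervals subordinate to this cover. An interval of the first kind contains one time. On an interval of the second kind, $s_t$ is geometric and $y_t$ follows a homogeneous pair in dimension $n-1$. The induction hypothesis applies.

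**Step 2: bounded orbits.** By (7), orbits in the ball of radius $R$ have uniformly bounded length. If $Tp\ne p$, choose a neighborhood of $p$ disjoint from its image. If $Tp=p$, put $q=F_0p$. The maps
$$y\mapsto F_0(p+y)-q,\qquad y\mapsto F_1(q+y)-p$$
agree near zero with homogeneous admissible maps, namely their directional derivatives. So Step 1 applies to $x_t-p$ in a neighborhood of $p$. The covering argument proves Theorem 1(b).

**Step 3: arbitrary orbits.** Fix an orbit and use induction on $n$. Write $e_t=E(x_t)$ and $r_t=|x_t|$. If the nondecreasing sequence $e_t$ is bounded, then (7) shows that the orbit is bounded, and Step 2 applies.

Assume $e_t\to\infty$. Since $e_t\le C(1+r_t^2)$, we have $r_t\to\infty$. By (5), $d(x_t)\le C\sqrt{e_t}$ for large $t$. It suffices to show that the orbit eventually stays in a set $U_\delta$ from Lemma 4. Indeed, $s_{t+1}=\lambda s_t+\ell$ then has the form (3), and the induction hypothesis applies to $y_t$.

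*Case 1: $\limsup e_t/r_t=\infty$.* By (6), there are $M,\gamma>0$ such that, for large $t$, the inequality $e_t\ge Mr_t$ implies $e_{t+1}\ge(1+\gamma)e_t$. For large $t$ it then also implies
$$Mr_{t+1}\le e_t+CM\sqrt{e_t}\le e_{t+1}.$$
The inequality therefore persists, and $e_t$ grows at least geometrically. So does $r_t\ge c\sqrt{e_t}$. By Lemma 3(b), the direction converges to an eigenvector, and the orbit eventually stays in the corresponding $U_\delta$.

*Case 2: $e_t=O(r_t)$.* Now $d(x_t)=o(r_t)$, so every limit direction is fixed by $T^\infty$. In particular, $\nu(x_t)$ is comparable to $r_t$ for large $t$. Put
$$J=\limsup_t e_t/\nu(x_t)\in[0,\infty).$$
Choose times $i\to\infty$ along which $e_i/\nu(x_i)\to J$ and $x_i/\nu(x_i)\to v$. Apply Lemma 4 at $v$, with $\lambda=1$. Along these times,
$$|y_i|=o(s_i),\qquad E'(y_i)=(J-\ell+o(1))s_i.$$
Inequality (6) for $T'$ gives
$$e_{i+1}/\nu(x_{i+1})\ge J+c(J-\ell)-o(1).$$
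By the definition of $J$, this forces $\ell\ge J\ge0$.

Fix a small $\varepsilon\in(0,\delta/2)$. Suppose that for every large chosen $i$ there is a first $j>i$ with $|y_j|\ge\varepsilon s_j$. Since $\ell\ge0$, the coordinate $s_t$ is nondecreasing on $[i,j]$. Steps have size $o(s_t)$, so $|y_j|=(\varepsilon+o(1))s_j$ and the whole segment lies in $U_\delta$. As $|y_{i+1}|=o(s_j)$, inequality (7) for $T'$ gives
$$E'(y_j)-E'(y_i)\ge(c\varepsilon-o(1))s_j.$$
Consequently,
$$e_j\ge Js_i+\ell(s_j-s_i)+(c\varepsilon-o(1))s_j\ge(J+c\varepsilon-o(1))s_j.$$
On the other hand, $\nu(x_j)\le(1+C\varepsilon^2+o(1))s_j$. These constants do not depend on $\varepsilon$. For small $\varepsilon$ we obtain $\limsup e_j/\nu(x_j)>J$, a contradiction.

Hence the orbit eventually stays in $U_\delta$. This proves Theorem 1(a). $\square$

## B Proof of Theorem 2

A real function *keeps its sign* on an interval if it is nonnegative throughout or nonpositive throughout. We first need a short-time bound of the type in [12, 13], which we prove in the required form.

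**Lemma 5.** *Fix a system $\dot z=Mz+\sum_{i=1}^k g_i|a_i^\top z|$ in $\mathbb R^N$. For every solution, each interval of length at most one splits into a uniformly bounded number of intervals on which all $a_i^\top z$ keep their signs.*

*Proof.* It suffices to find boundedly many intervals, on each of which some $a_i^\top z$ keeps its sign. That term can then be absorbed into $M$, and we use induction on $k$.

Call a family of curves *steady* if, for every $\varepsilon>0$, their domains split into a uniformly bounded number of intervals of the following kind: the curve is identically zero, or it is nonzero and its direction varies by at most $\varepsilon$. Single points count as intervals.

Put $Y_j=(a_i^\top M^lz)_{i\le k,\ 0\le l\le j}$. By the Cayley–Hamilton theorem, $|\dot Y_{N-1}|\le C|Y_{N-1}|$. Hence $Y_{N-1}$ is steady on intervals of length at most one.

Suppose $Y_{j+1}=(Y_j,w)$ is steady. Take a small $\eta$ and an interval on which $Y_{j+1}$ is nonzero and its direction varies by at most $\eta^2$. If $|Y_j|\ge\eta|Y_{j+1}|$ at some time, then $Y_j$ is nonzero throughout and its direction varies by $O(\eta)$. Otherwise,
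$$\dot Y_j=(0,\dots,0,w)+O(|Y_j|)=|w|\,(e+O(\eta))$$
for a fixed unit vector $e$.

In this second case, reparametrize by $s=\int|w|\,dt$. Place $s=0$ where $|Y_j|$ is smallest on the closure of the interval, and let $p$ be the value there. Then
$$Y_j=p+se+O(\eta|s|),\qquad|s|\le2|Y_j-p|\le4|Y_j|.$$
For $s\ne0$, the direction of $Y_j$ is therefore within $O(\eta)$ of that of $p+se$. The latter turns by at most $\pi$ on each side of zero. So $Y_j$ is steady.

Descending in $j$ shows that $Y_0$ is steady. Take $\varepsilon<k^{-1/2}$. On each resulting interval, a coordinate of $Y_0$ that is largest in absolute value at one time keeps its sign. $\square$

**Lemma 6.** *Let $W$ be symmetric, and let $\sigma_i(u)=\alpha_i^\pm u$ for $\pm u\ge0$, where $\alpha_i^\pm\ge0$. Put $I=\{i:\alpha_i^+\ne\alpha_i^-\}$. For every solution of $\dot u=W\sigma(u)$, the half-line splits into a uniformly bounded number of intervals on which all $u_i$ with $i\in I$ keep their signs.*

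*Proof.* We use induction on $|I|$. Again it suffices to make one such coordinate keep its sign on each interval, since its activation can then be replaced by a linear one. Write $v=\sigma(u)$.

*Reduction.* Delete the neurons with $\sigma_i\equiv0$. Let $L$ be the set of remaining linear neurons. Multiplying $u_i$ and dividing $v_i$ by the square root of the slope gives $v_L=u_L$ and preserves symmetry.

Let $S$ be the largest $W$-invariant subspace of vectors supported on $L$. Orthogonal projection onto $S^\perp$ commutes with $W$ and with $\sigma$, and it leaves $u_I$ unchanged. So we may assume $u,v\in S^\perp$. This space contains no eigenvector of $W$ supported on $L$. By compactness, for $\rho$ in any fixed bounded set there is $\eta>0$ with
$$\|v_I\|_\infty+\|(Wv)_I\|_\infty+|(Wv)_L-\rho v_L|\ge3\eta|v|\qquad(v\in S^\perp).\tag{11}$$

*Directions.* Almost everywhere, $v=Au$ and $\dot v=A\dot u$, where $A$ is the diagonal matrix of current slopes. Since $|\dot v|\le C|v|$, either $v\equiv0$ and $u$ is constant, or $v$ never vanishes. In the latter case put
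$$w=A^{1/2}u,\qquad H=A^{1/2}WA^{1/2},\qquad\rho=\frac{\langle v,Wv\rangle}{\langle u,v\rangle}=\frac{w^\top Hw}{|w|^2}.$$
The function $\rho$ is uniformly bounded and locally Lipschitz. Its numerator has derivative $2|Hw|^2$, and its denominator has derivative $2w^\top Hw$. Hence
$$\dot\rho=2\theta^2,\qquad\theta=|Hw-\rho w|/|w|.$$
Lemma 1(a) and (c) give $\int\theta\,dt\le C$. Moreover, $\dot v-\rho v=A^{1/2}(Hw-\rho w)$, and $|w|$ is comparable to $|v|$. Therefore
$$\int_0^\infty\frac{|\dot v-\rho v|}{|v|}\,dt\le C.$$

*Fixing one gate.* Choose $\varepsilon<\eta/(1+\|W\|)$. Split time into boundedly many intervals on which this integral is at most $\varepsilon$. On each, $\hat v$ varies by at most $\varepsilon$. Lemma 5 handles the intervals of length at most one.

A longer interval contains a time with $|\dot v-\rho v|\le\varepsilon|v|$. Since $\dot v_L=(Wv)_L$, inequality (11) gives $i\in I$ with $|v_i|\ge\eta|v|$ or $|(Wv)_i|\ge\eta|v|$ at that time. Thus $v_i$ or $\dot u_i=(Wv)_i$ is nonzero throughout the interval. In either case $u_i$ has at most one zero there, which completes the induction. $\square$

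*Proof of Theorem 2.* Put $u=Wx+b$ and $v=\sigma(u)=\nabla\phi(u)$, so that $\dot u=-u+Wv+b$. Hopfield's energy
$$E=\tfrac12v^\top Wv+b^\top v-u^\top v+\phi(u)$$
is uniformly bounded on the trajectories considered. It satisfies $\dot E=\dot v^\top\dot u\ge c|\dot v|^2$ almost everywhere. On each piece it is a quadratic in $u$, with gradient $A\dot u=\dot v$. Lemma 1(a) and (b) give $\int|\dot v|\,dt\le C$. Since $\ddot u=-\dot u+W\dot v$, variation of constants gives $\int|\dot u|\,dt\le C$.

Now apply the covering argument to $u$. A point that is not an equilibrium has a neighborhood which every solution leaves within unit time. Lemma 5 applies there after adding a constant coordinate, because each $\sigma_i$ is an affine function plus a linear combination of terms $|u_i-\kappa|$.

Near an equilibrium $p$, we have $\sigma(p+y)-\sigma(p)=\sigma_p(y)$ with $\sigma_p$ homogeneous. The curve $\xi=e^t(u-p)$ then solves $\dot\xi=W\sigma_p(\xi)$, and Lemma 6 applies. $\square$

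## C Proof of Theorem 3

(a) At time $t$, the gating states of $x_t$ and $x_{t+1}$ determine affine update maps $L_0$ and $L_1$. Consider the *frozen continuation*
$$(L_1L_0)^kx_t,\qquad L_0(L_1L_0)^kx_t,\qquad k\ge0.$$
There is no switch from time $t$ on if and only if each of these two sequences has a constant gating state.

The linear part of $L_1L_0$ is $A_1WA_0W$ with $A_0,A_1\succeq0$. Its Jordan blocks for nonzero eigenvalues are those of the positive semidefinite matrix $A_1^{1/2}WA_0WA_1^{1/2}$. These eigenvalues are therefore positive and semisimple. For $k\ge n$, each gating function along either sequence equals
$$\beta k+\sum_jc_j(x_t)\lambda_j^k.\tag{12}$$
Here the $\lambda_j$ are distinct and positive, the $c_j$ are affine functions, and $\beta$ depends only on the pieces and the gating function. All coefficients are computable real algebraic numbers.

Either (12) vanishes identically, or its dominant nonzero term gives a computable index after which its sign is constant. Checking the earlier indices decides whether any switch occurs from time $t$ on.

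Run this test for $t=0,1,2,\dots$. By (C. 1), it eventually reports that no switch remains. The initial state is then accepted exactly when one of $x_0,\dots,x_{t+1}$ lies in $\mathcal A$.

(b) The network is now fixed, so there are finitely many expressions (12). The state $x_t$ is bounded and has $O(N+t)$ bits. Hence $|c_j(x_t)|\le C$. By Liouville's inequality, a fixed affine function with algebraic coefficients, evaluated at a rational point with $B$ bits, is zero or has absolute value at least $2^{-CB}$. Thus every nonzero $c_j(x_t)$ has absolute value at least $2^{-C(N+t)}$.

It follows that the sign of (12) is constant for $k\ge C(N+t)$. The next switch from time $t$, if there is one, therefore occurs by time $C(N+t)$. By (C. 2) there are boundedly many switches, so the last occurs at time $O(N)$. No new gating state appears more than two steps later. This proves the time bound.

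Over $O(N)$ steps, there are only $N^{O(1)}$ sequences of gating states with this bounded number of switches. For each candidate in parallel, compute all states by prefix products of rational matrices of fixed size, and check their gating states against the candidate. Exactly one candidate is consistent, and it determines acceptance. All numbers have polynomial length, and balanced multiplication trees have polylogarithmic depth. Hence the problem is in NC. $\square$

## D Proofs of Theorem 4 and Corollary 1

*Parallel updates.* Let $\tau\ge2$. By (C. 2), initial states in $[0,1]^n$ produce at most $\tau^C$ sequences of gating states up to time $\tau$. Each sequence is realized on a convex set defined by $O(\tau)$ affine sign conditions. The states accepted by time $\tau$ thus form a union of at most $\tau^C$ convex sets, and acceptance is determined by the signs of at most $\tau^C$ affine functions.

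Fix $m$ inputs. They give at most $m\tau^C$ affine functions of the program, which have at most $(Cm\tau^C)^n$ sign vectors. Shattering requires $2^m\le(Cm\tau^C)^n$, so $m=O(\log\tau)$.

*Continuous time.* Trajectories starting in $[0,1]^n$ are uniformly bounded. On each piece, (2) is an affine equation with matrix $AW-\mathrm{Id}$. Its spectrum is real, because $AW$ has the same eigenvalues as $A^{1/2}WA^{1/2}$. Its flow is therefore built from polynomials and real exponentials.

By Theorem 2, acceptance by time $\tau$, and acceptance at some time, are expressed by first-order formulas over $(\mathbb R,+,\cdot,<,\exp)$ with real constants. Each formula is a finite disjunction over sequences of at most $K$ pieces. It quantifies over the switching times and requires each arc to stay in its piece.

This structure is o-minimal [16]: every definable subset of $\mathbb R$ is a finite union of points and intervals. Every definable family in an o-minimal structure has finite VC dimension [17], a fact applied to neural networks in [18]. Treating $\tau$ as one more parameter proves Theorem 4.

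*Parity.* The encoding preserves the lexicographic order on words of length $N$. Any three consecutive words include a pair $w0,w1$, and these have different parities. An interval of accepted encodings thus contains at most two of the $2^{N-1}$ odd words, so at least $2^{N-2}$ intervals are needed.

For parallel updates this gives $\tau^C\ge2^{N-2}$. For a rational network, that contradicts Theorem 3(b). In continuous time, the accepted encodings form a fixed finite union of points and intervals, which is impossible for large $N$. This proves Corollary 1. $\square$
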